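\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\Z{\mathbb Z}
\def\FAR{\mathrm{FAR}}
\def\FRR{\mathrm{FRR}}

\title{\large\bf FAMILYWISE ERROR RATES FOR TRANSIENT CHANGES\\
BY A COMPARISON OF LIKELIHOODS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Baron and Malov that their
self-correcting CUSUM procedure controls the familywise rates of false alarms
and false readjustments for any number of transient changes. The true
likelihood is compared with the likelihood of a disorder that never ends. No
martingale, maximal inequality, or reduction to the no-change hypothesis is
needed. The proof covers all pairs of distributions, including those for which
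the original thresholds require a correction. A second comparison of
likelihoods gives the limit distribution of the maximum likelihood estimator
under weaker conditions.
\end{abstract}

\section{Introduction to transient changes and false alarms}

A change is transient if the observed process leaves its base distribution
$F$, follows another distribution $G$ for a while, and then comes back.
Examples include contamination of drinking water \cite{GFN}, the passage of a
space object through a field of view \cite{TBKN}, and spikes of electricity
prices \cite{BM}. A long record may hold many such episodes, and one wants all
the reported episodes to be real.

For changes of known duration, window-limited versions of Page's CUSUM
procedure \cite{Page} are available \cite{GFN}. For an unknown number of
changes of unknown duration, Baron and Malov \cite{BM} run two CUSUM processes
in turn. Their main result \cite[Proposition 4.1]{BM} states that thresholds
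which do not depend on the number of changes keep the probability of any false
alarm at most $\alpha$, and that of any false readjustment at most $\beta$.

Their proof first finds the in-control segment responsible for a false alarm,
and then takes four steps. It replaces the true law of the data by the
no-change law, dominates the restarted CUSUM processes by one that is never
restarted, shows that the exponential of this process is a submartingale, and
applies Doob's maximal inequality. The first of these steps is left implicit.
It needs an argument, such as a coupling, because the restart times also depend
on out-of-control data. The later paper \cite{BM25} again uses Doob's
inequality, and refers to \cite{BM} for multiple changes. We know of no other
proof.

In this note, one comparison of densities replaces the four steps. If a false
alarm at threshold $h$ starts at time $s$, then the data seen so far are at
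least $e^h$ times more likely under a permanent disorder at $s$ than under the
true law. Integrating this inequality proves the theorem.

The tools are classical. Bounding an error probability by a likelihood ratio
goes back to Wald \cite{Wald}, and changes of measure summed over the possible
locations of a change are used by Siegmund and Yakir \cite{SY}. Splitting an
event by its first occurrence is also the opening step in the usual proof of
Doob's inequality. The constant that results is the Shtarkov integral
\cite{Shtarkov} of the ordinary change-point model.

The main theorem is proved in Section 2, which is self-contained. Section 3
gives a short proof of the other principal result of \cite{BM}, the limit
distribution of the maximum likelihood estimator (MLE) of one interval of
change.

\section{Multiple transient changes and familywise error rates}

\subsection{The model and the detection procedure}

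Let $F$ and $G$ have densities $f$ and $g$ with respect to a $\sigma$-finite
measure $\mu$, on a space where $f+g>0$. All intervals below are intervals of
integers. For $I\subset(0,n]$, let $\P_I$ be the law of $X_1,\dots,X_n$ with
density
\[
L_I(x)=\prod_{i\in I}g(x_i)\prod_{i\notin I}f(x_i).
\]
The true law is $\P_D$, where $D=(a_1,b_1]\cup\dots\cup(a_K,b_K]$. The number
$K\ge0$ and the change-points $a_1<b_1<\dots<a_K<b_K$ are fixed and unknown.
Put $b_0=0$ and $a_{K+1}=n$. The subscripts $F$ and $G$ refer to i.i.d.\
sampling from these distributions. Write
\[
Y_i=\log\frac{g(X_i)}{f(X_i)},\qquad S_{s:t}=Y_{s+1}+\dots+Y_t,\qquad
S_t=S_{0:t}.
\]
The procedure of \cite{BM} has three parts.

\begin{itemize}
\item[(i)] The CUSUM processes restarted at time $T$ are, for $t\ge T$,
\[
W_{T,t}=\max_{T\le s\le t}S_{s:t},\qquad
\widetilde W_{T,t}=\max_{T\le s\le t}(-S_{s:t}).
\]
For $T=0$ they are denoted by $W_t$ and $\widetilde W_t$.

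\item[(ii)] Thresholds $h,\widetilde h>0$ are fixed. For levels
$\alpha,\beta\in(0,1)$, the choice in \cite{BM} is
\begin{equation}\label{thr}
h_\alpha=\log\frac{\E_F\,e^{W_n}}{\alpha},\qquad
\widetilde h_\beta=\log\frac{\E_G\,e^{\widetilde W_n}}{\beta}.
\end{equation}

\item[(iii)] Put $\widetilde\tau_0=0$. The $k$th alarm is raised at the first
time $\tau_k$ when $W_{\widetilde\tau_{k-1},t}\ge h$, and $\widehat a_k$ is
the last zero of this process before $\tau_k$. The $k$th readjustment is
declared at the first time $\widetilde\tau_k$ when
$\widetilde W_{\tau_k,t}\ge\widetilde h$, and $\widehat b_k$ is the last zero
of this process before $\widetilde\tau_k$. When the data run out, the last
reported interval is closed at $n$.
\end{itemize}

If the $Y_i$ can be infinite, the processes in (i) are computed by the usual
recursion $w\mapsto(w\pm Y_i)^+$. Each is stopped at a finite threshold, so
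$\infty-\infty$ never occurs.

A reported interval $[\widehat a_k,\widehat b_k]$ is a \emph{false alarm} if it
meets no interval $[a_j,b_j]$. A reported interval
$[\widehat b_k,\widehat a_{k+1}]$ is a \emph{false readjustment} if it meets no
interval $[b_j,a_{j+1}]$. The familywise rates $\FAR$ and $\FRR$ are the
$\P_D$-probabilities of at least one error of the respective kind.

A CUSUM equals the sum of its increments since its last zero. Hence every alarm
and every readjustment satisfy, respectively,
\begin{equation}\label{trigger}
S_{\widehat a_k:\tau_k}\ge h,\quad \tau_k\le\widehat b_k;
\qquad\qquad
S_{\widehat b_k:\widetilde\tau_k}\le-\widetilde h,\quad
\widetilde\tau_k\le\widehat a_{k+1}.
\end{equation}
Nothing else about the procedure will be used.

\subsection{Control of false alarms and false readjustments}

Define $C_0=1$ and
\begin{equation}\label{C}
C_n=\int\max_{0\le s\le n}
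f(x_1)\cdots f(x_s)\,g(x_{s+1})\cdots g(x_n)\;d\mu^n\ \le\ n+1 .
\end{equation}
Dropping the term $s=0$ and integrating out $x_1$ shows that $C_{n-1}\le C_n$.
Reversing the order of the variables shows that $C_n$ is unchanged when $f$ and
$g$ are interchanged.

\begin{proposition}\label{main}
(Familywise error rates) For any $F$ and $G$, and any number and location of
transient changes,
\[
\FAR\le e^{-h}C_n,\qquad \FRR\le e^{-\widetilde h}C_n .
\]
Moreover, $C_n=\E_F\,e^{W_n}$ if $G\ll F$, and
$C_n=\E_G\,e^{\widetilde W_n}$ if $F\ll G$. Under these respective conditions,
the thresholds \eqref{thr} therefore give $\FAR\le\alpha$ and $\FRR\le\beta$.
\end{proposition}

\begin{proof}
Call a segment $(s,t]$ \emph{misleading} if it is disjoint from $D$ and
$S_{s:t}\ge h$. By \eqref{trigger}, every false alarm contains one. Order the
segments by $t$ and then by $s$, and let $A_{s,t}$ be the event that $(s,t]$ is
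the first misleading segment. These events are disjoint, and $A_{s,t}$ depends
only on $X_1,\dots,X_t$.

Let $D_s=D\cup(s,n]$. Passing from $\P_D$ to $\P_{D_s}$ changes the density of
$X_1,\dots,X_t$ only by turning $f$ into $g$ on $(s,t]$. On $A_{s,t}$, the new
density is at least $e^h$ times the old one. Therefore
\begin{equation}\label{key}
e^h\,\FAR\ \le\ \sum_{s<t}e^h\,\P_D(A_{s,t})
\ \le\ \sum_{s<t}\P_{D_s}(A_{s,t})
\ \le\ \int\max_{0\le s\le n}L_{D_s}\,d\mu^n .
\end{equation}
All the $L_{D_s}$ share the factor $\prod_{i\in D}g(x_i)$. Integrating it out
leaves the integral \eqref{C} in the other $n-|D|$ variables. So the right-hand
side is $C_{n-|D|}\le C_n$.

Next, $e^{W_n}=\max_s L_{(s,n]}/L_\varnothing$ wherever $L_\varnothing>0$. Thus
$\E_F\,e^{W_n}$ is the integral \eqref{C} restricted to
$\{L_\varnothing>0\}$, and the restriction loses nothing if $G\ll F$.

The statements about $\FRR$ and $\widetilde W_n$ follow on interchanging $F$
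with $G$, $h$ with $\widetilde h$, and $D$ with its complement.
\end{proof}

\begin{remark}
(i). The proof shows why no correction for $K$ is needed. The changes enter the
bound only through $C_{n-|D|}$, which cannot increase when a change is added.\\
(ii). The bound on $\FAR$ holds for every procedure, sequential or
retrospective, whose reported intervals each contain a segment with
$S_{s:t}\ge h$. For $D=\varnothing$ it gives the level of the likelihood ratio
test in \cite[Proposition 2.1]{BM}.
\end{remark}

\subsection{Distributions with different supports}

Section 2.1 of \cite{BM} admits distributions that are not mutually absolutely
continuous. In that generality the thresholds \eqref{thr} can fail, so the
conditions attached to them in Proposition \ref{main} cannot be dropped.

For example, let $F=(\frac34,\frac14,0)$ and $G=(\frac14,\frac12,\frac14)$ on
$\{0,1,2\}$, and let $D=\varnothing$. Then $\E_F\,e^{Y_1}=\frac34$, and
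\[
\E_F\,e^{W_n}\le\sum_{s=0}^n\E_F\,e^{S_{s:n}}\le\sum_{k\ge0}(3/4)^k=4 .
\]
Hence $h_\alpha\le\log(4/\alpha)$ for all $n$, and any run of
$\lceil\log_2(4/\alpha)\rceil$ ones forces a false alarm. It follows that
$\FAR\to1$ as $n\to\infty$.

Proposition \ref{main} supplies the correction. The thresholds
$\log(C_n/\alpha)$ and $\log(C_n/\beta)$ control both rates for all $F$ and
$G$, and they coincide with \eqref{thr} when $F$ and $G$ are mutually
absolutely continuous.

\section{Limit distribution of the MLE for one transient change}

Now let $F\ne G$, $D=(a,b]$, and $\Delta=\min\{a,\,b-a,\,n-b\}\ge1$. An MLE
$(\widehat a,\widehat b)$ is a pair $0\le s\le t\le n$ that maximizes
$L_{(s,t]}(X)$. Its limit distribution is found in
\cite[Proposition 3.2]{BM} under the conditions that $\liminf\Delta/n>0$ and
that the means $\E_FY_1<0<\E_GY_1$ are finite. That proof uses the regeneration
of the CUSUM process, Wald's identity, extreme value theory, and the strong law
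of large numbers.

All of these can be replaced by the Bhattacharyya bound \cite{Kailath}. Let
$\rho=\int\sqrt{fg}\,d\mu$, which is less than $1$ by the Cauchy--Schwarz
inequality. For every $I\subset(0,n]$,
\begin{equation}\label{Bh}
\P_D\{L_I\ge L_D\}\le\int\sqrt{L_IL_D}\;d\mu^n=\rho^{\,|I\triangle D|}.
\end{equation}
For one permanent change, the limit distribution is due to Hinkley
\cite{Hinkley}, and rates of convergence are studied in \cite{JF}. Union bounds
over the candidate change-points are also standard in that setting; see, for
example, \cite[Theorem B.1]{HR}.

Let $\{Z_r\}_{r\in\Z}$ be a two-sided random walk with independent halves,
where $\{Z_k\}_{k\ge0}$ is distributed as $\{S_k\}$ under $\P_F$, and
$\{Z_{-k}\}_{k\ge0}$ as $\{-S_k\}$ under $\P_G$. As in \eqref{Bh},
\begin{equation}\label{BhZ}
\P\{Z_r\ge0\}\le\E\,e^{Z_r/2}=\rho^{|r|}.
\end{equation}
Thus almost surely only finitely many $Z_r$ are nonnegative, and the set $\Xi$
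of maximizers of $Z$ is finite and nonempty. Let $(Z',\Xi')$ be an independent
copy of $(Z,\Xi)$.

\begin{proposition}\label{couple}
The data and the walks $Z,Z'$ can be constructed on one probability space so
that the set of all MLEs equals $(a-\Xi')\times(b+\Xi)$, except on an event of
probability at most
\[
\varepsilon_n=\Bigl((n+1)^2+\frac{4}{1-\rho}\Bigr)\rho^{\Delta/2}.
\]
\end{proposition}

\begin{proof}
Let $m=\lfloor\Delta/2\rfloor$. For $|l|,|r|\le m$, put
$Z'_l=\log(L_{(a-l,b]}/L_D)$ and $Z_r=\log(L_{(a,b+r]}/L_D)$. These walks use
the disjoint blocks of observations $(a-m,a+m]$ and $(b-m,b+m]$, so they have
the required joint law. Extend them to $\Z$ by independent increments. Then
\begin{equation}\label{sep}
\log\frac{L_{(a-l,\,b+r]}}{L_D}=Z'_l+Z_r,\qquad |l|,|r|\le m .
\end{equation}

Every pair $(s,t)$ not covered by \eqref{sep} has
$|(s,t]\triangle D|\ge\Delta/2$. Indeed, this number equals
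$|s-a|+|t-b|\ge m+1$ if $(s,t]$ meets $D$, and it is at least $b-a$ otherwise.
Sum \eqref{Bh} over these pairs, and \eqref{BhZ} over $|r|>m$ for both walks.
Outside an event of probability at most $\varepsilon_n$, all these pairs have
$L_{(s,t]}<L_D$, and $Z_r,Z'_r<0$ for all $|r|>m$. Then the likelihood and both
walks attain their maxima only in the range of \eqref{sep}, where the two
summands are maximized separately.
\end{proof}

To write the limit explicitly, define
\begin{align*}
R^+(x)&=\P_F\{S_k<x\ \text{for all }k\ge0\},\\
R^-(x)&=\P_G\{-S_k<x\ \text{for all }k\ge0\},\\
B^+_r(dx)&=\P_F\{S_r>S_k\ \text{for all }k\ge0,\ k\ne r;\ \ S_r\in dx\},\\
B^-_r(dx)&=\P_G\{S_r<S_k\ \text{for all }k\ge0,\ k\ne r;\ \ -S_r\in dx\}.
\end{align*}
In keeping with the strict inequalities used in \cite{BM}, the event
$\{\widehat b=t\}$ means that every MLE has right end $t$, and similarly for
$\widehat a$.

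\begin{proposition}\label{limit}
Let $F\ne G$ be mutually absolutely continuous, and let $\Delta/\log n\to\infty$.
Then, for all fixed $r,l\in\Z$,
\[
\P_D\{\widehat b=b+r\}\to p_r,\qquad \P_D\{\widehat a=a+l\}\to q_l=p_{-l},
\]
where
\[
p_r=\begin{cases}
\displaystyle\exp\Bigl(-\sum_{k=1}^\infty\frac1k
 \bigl(\P_F\{S_k\ge0\}+\P_G\{S_k\le0\}\bigr)\Bigr)&\text{for }r=0,\\[3mm]
\displaystyle\int_0^\infty R^+(x)\,B^-_{-r}(dx)&\text{for }r<0,\\[3mm]
\displaystyle\int_0^\infty R^-(x)\,B^+_{r}(dx)&\text{for }r>0.
\end{cases}
\]
If the distribution of $Y_1$ has no atoms, then $\sum_rp_r=\sum_lq_l=1$.
\end{proposition}

\begin{proof}
Since $\varepsilon_n\to0$, Proposition \ref{couple} gives both limits with
$p_r=\P\{\Xi=\{r\}\}$. For $r\ne0$, this event says that one half of $Z$ has a
strict maximum $x>0$ at $r$, while the other half stays below $x$. Independence
of the halves gives the two integrals.

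For $r=0$, both halves must stay negative. As in \cite{BM}, we evaluate these
probabilities by Spitzer's formula \cite[Section XII.7]{Feller}: every random
walk $V_k$ started at zero, with i.i.d.\ real increments, satisfies
\[
\P\{V_k<0\text{ for all }k\ge1\}
=\exp\Bigl(-\sum_{k\ge1}k^{-1}\P\{V_k\ge0\}\Bigr).
\]
Finally, if $Y_1$ has no atoms, then the $Z_r$ are almost surely distinct, and
$\Xi$ is a single point.
\end{proof}

\begin{remark}
(i). The conditions of \cite[Proposition 3.2]{BM} imply those of Proposition
\ref{limit}, because finite means force mutual absolute continuity. The formula
for $q_0$ printed there has $F$ and $G$ interchanged, which makes its series
diverge. The correct value is $q_0=p_0$.\\
(ii). In general, $\sum_rp_r$ is the probability that $Z$ has a unique
maximizer. Ties are implicitly excluded in \cite{BM}, where $B^\pm_r$ are
written as densities. Proposition \ref{couple} describes the set of MLEs with
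or without ties, and shows that its two ends are asymptotically independent.
\end{remark}

\end{document}
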